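# How to Analyze Re-Backoff: A Short Proof of Its Throughput and Access-Attempt Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Re-Backoff is a variant of exponential backoff due to Bender, Fineman, Gilbert, and Young. It uses a data channel and a control channel, and it faces an adaptive adversary who injects packets and disrupts slots. Its authors proved that, with $n$ packets and $D$ disrupted slots, an expected constant fraction of the slots are successful or disrupted, and each packet makes $O(\log^2(n+D))$ access attempts in expectation. They proved an analogous theorem for infinitely many prefixes of an infinite execution.

This paper gives a short, self-contained proof of both theorems, for the same protocol in the same two-channel model. The main step charges each slot of high contention to the most recent silence on the control channel. This step replaces the epochs, streaks, and borrowing games of the original analysis. It leads to one inequality, valid at all times, from which both throughput guarantees follow.

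## 1 Introduction

***Randomized exponential backoff*** [10] lets processes share a channel without a coordinator. A process with a packet to send keeps trying, and after waiting $s$ slots it broadcasts with probability about $1/s$. Under worst-case arrivals, this rule achieves only subconstant throughput [1].

Bender, Fineman, Gilbert, and Young [3, 4] repaired the rule with two additions. A randomized *busy tone* keeps newcomers out while the channel is crowded, and a *reset* restarts a packet that has backed off too far. Their protocol, Re-Backoff, has three properties:

- *Throughput:* Without disruption, it delivers $n$ packets in $O(n)$ expected slots, however they arrive. (Only slots in which some packet is present count.)
- *Number of attempts:* Each packet broadcasts polylogarithmically often in expectation.
- *Robustness:* Disrupting $D$ slots adds $O(D)$ to the time bound, and enters the bound on attempts only inside the logarithm.

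**The goal: a short analysis.** The protocol takes a few lines to state, but its throughput analysis takes more than twenty lemmas and corollaries. That analysis cuts time into epochs and interstitial slots, and cuts epochs into streaks using a weighted median of the packets' ages. It shows that an epoch is good with constant probability, and then combines the epochs through finite and infinite "bad borrower" games. Our goal is to reach the same conclusions by counting slots directly.

**Related work.** We know of no analysis of Re-Backoff other than that of its authors. Our comparisons and lemma numbers refer to the arXiv version of [3].

*Multiplicative weights.* The closest work in aim is that of Chang, Jin, and Pettie [7], who give a simple jamming-resistant protocol with utilization $1/e-O(\varepsilon)$. Bender et al. [2] use multiplicative updates to make listening rare as well. Both protocols use feedback that distinguishes a success from a collision. A listener in Re-Backoff cannot make this distinction, so those results do not give the theorems below.

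*Other feedback models.* With synchronization messages and no jamming, $O(\log\log^* n)$ expected accesses suffice [6]. Constant throughput is also possible without collision detection [5], though not when a constant fraction of the slots may be jammed [5, 8]. The analysis in [5] charges the length of a batch to arrivals and successes, and shows that the uncharged length has a polynomial tail. Our main lemma is similar in spirit.

*Ideas that we reuse.* We prove every lemma we need, but several ideas come from [3]:

- the single-slot estimates (Lemmas 8, 9, and 26 there);
- the observation that old packets make silence on the control channel polynomially unlikely (Lemma 13);
- the charging of empty slots to full ones (Lemmas 24 and 25);
- the intuition that a packet which resets has missed many chances to succeed;
- the split by age when counting attempts in an infinite execution.

The martingale estimate in Fact 11 is classical; see, e.g., [9]. Our contribution is the charging rule of Lemma 7 and the slot-by-slot accounting built around it.

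**Results.** The following statements imply Theorems 1 and 3 and Corollaries 2 and 4 of [3]. They hold in the two-channel model in which those results are stated, which we recall in Section 2. (Section 7 of [3] goes on to modify the protocol for a single channel. We do not treat that variant.)

The protocol has a busy-tone parameter $c>0$. The constant $\lambda>0$ and the constants in $O(\cdot)$ depend only on $c$, and we do not optimize them. Throughout, $\log x$ means $\max\{1,\ln x\}$, with $\log 0=1$.

**Theorem 1.** *Suppose that the adversary injects $n\ge1$ packets, with $n$ fixed in advance, and disrupts $D$ slots, where $D$ may depend on the execution and is finite with probability 1. Then the expected fraction of slots that Re-Backoff wastes is at most $1-\lambda$. Each packet makes $O(\mathrm E[\log^2(n+D)])$ access attempts in expectation.*

When $D$ is a fixed budget, the last bound is $O(\log^2(n+D))$. When the budget is linear, we obtain constant throughput:

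**Corollary 2.** *If, in addition, $\mathrm E[D]=O(n)$, then the expected makespan is $O(n)$ and the expected throughput is $\Omega(1)$.*

For an infinite execution, let $D_t$ be the number of disrupted slots among the first $t$. Let $\eta_t$ be the largest number of packets present in any one of those $t$ slots.

**Theorem 3.** *Suppose that the adversary injects infinitely many packets. With probability 1:*

1. *for infinitely many $t$, Re-Backoff wastes at most a $1-\lambda$ fraction of the first $t$ slots; and*
2. *for all sufficiently large $t$, the number of access attempts in the first $t$ slots, averaged over the packets injected in those slots, is $O(\log^2\eta_t+\log^2D_t)$.*

Thus, after any given time, there is almost surely a first time $t$ at which both bounds hold. At that time the bound on attempts holds with probability 1, and hence also in expectation, which is the form stated in [3].

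**Corollary 4.** *At each time $t$ given by part 1 of Theorem 3, if $D_t\le\lambda t/2$, then the first $t$ slots have throughput at least $\lambda/2$.*

## 2 Model: Two Channels and an Adaptive Adversary

Time consists of ***slots***, and each slot offers a ***data channel*** and a ***control channel***. A broadcast on either channel is an ***access attempt***.

A slot is ***empty*** if its data channel carries neither a broadcast nor a disruption, and ***full*** otherwise. It is ***successful*** if the data channel carries exactly one broadcast and no disruption. In that case the sender learns of its success and leaves. A slot is a ***control failure*** if its control channel carries neither a broadcast nor a disruption. Listeners learn only whether each channel was silent.

**Arrivals and disruptions.** At the start of each slot, an adversary who knows the entire past injects finitely many packets and chooses which channels to disrupt. The slot is ***disrupted*** if either channel is. The packets then toss fresh, independent coins. We write $\Pr_t$, $\mathrm E_t$, and $\mathrm{Var}_t$ for conditioning on everything that precedes the coin tosses of slot $t$, including the adversary's move.

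A packet is ***live*** from its arrival through its success. As in [3], slots with no live packet are discarded. We number the remaining slots $1,2,\ldots$, for the analysis only. In a finite execution, the ***makespan*** $T$ is the slot of the last success.

**Definition 5.** The ***throughput*** of an interval is the fraction of its slots that are successful. Its ***nonwaste*** is the fraction that are successful or disrupted. All other slots are ***wasted***. For a finite execution, these terms refer to the interval $[1,T]$.

## 3 Algorithm

A packet arrives ***inactive***. Each activation begins a ***lifetime***, which lasts until the packet succeeds or resets. In the $s$th slot of a lifetime, the packet is ***active*** and has ***age*** $s$. Let
$$g(s)=\frac{\log s}{s}.$$
This function is nonincreasing for $s\ge1$, and $\sum_{s\le x}g(s)=O(\log^2x)$.

> **Re-Backoff [3], for an active packet of age $s$**
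>
> - Send a busy tone on the control channel with probability $\min\{1,c\,g(s)\}$.
> - Broadcast on the data channel with probability $1/(2s)$, and leave if successful.
> - If still present, ***reset*** (become inactive) when at least $15s/16$ of the $s$ slots of this lifetime were empty.
>
> **For an inactive packet**
>
> - On hearing a control failure, become active in the next slot.

The analysis in [3] takes $c$ sufficiently large. Ours applies to every $c>0$.

## 4 Proof Design

This section explains the argument informally.

Most slots are easy to pay for. The reset rule prevents empty slots from greatly outnumbering full ones. A full slot of bounded contention is successful with constant probability, unless it is disrupted. The difficulty lies in the slots of high contention.

Consider such a slot, and look back to the last control failure, say $r$ slots earlier. Every active packet either belongs to the batch admitted by that failure or was already active when it occurred. One of these two groups supplies half of the contention.

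If it is the new batch, then the batch has many more than $r$ members, and they can pay for all $r$ slots. If it is the older group, then the failure was very unlikely. Those packets were sending busy tones at a total rate of a large multiple of $\log r$, so the failure had probability at most a large inverse power of $r$.

We therefore impose a *penalty* on each unlikely control failure, large enough to cover every $r$ for which the second case could occur. The penalty is determined in the slot of the failure, so nothing the adversary does later can affect it. Its expectation is a small constant per slot. The penalties thus account for a small fraction of the time, and the remaining time is paid for by packets and disruptions.

## 5 Throughput and Waste Analysis

This section establishes the bounds on waste, first for finite executions and then for infinite ones. The proofs are collected in Appendix A.

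Let $s_u(t)$ be the age of packet $u$ in slot $t$. Summing over the packets active in that slot, define the ***contention*** $X_t$ and the ***tone weight*** $G_t$ by
$$X_t=\sum_u\frac1{s_u(t)},\qquad G_t=\sum_u g(s_u(t)).$$
Fix $K=\max\{32,\,256/c\}$. Slot $t$ is ***heavy*** if $X_t>2K$, and ***light*** otherwise.

Let $N_t$ be the number of packets active in slot $t$. The following quantities are totals over slots $1,\ldots,t$.

| Symbol | Counts | Symbol | Counts |
|---|---|---|---|
| $A_t$ | arrivals | $D_t$ | disrupted slots |
| $S_t$ | successes | $F_t$ | full slots |
| $R_t$ | resets | $H_t$ | heavy slots |
| $L_t$ | lifetimes begun | | |

Every lifetime has either ended or is still running, and every lifetime except a packet's first follows a reset. Hence
$$L_t\le S_t+R_t+N_t\qquad\text{and}\qquad L_t\le A_t+R_t.\tag{1}$$

**Overview.** Section 5.1 gives the probability estimates for one slot. Sections 5.2 and 5.3 give counting bounds that hold in every execution. Section 5.4 adds them up, and Sections 5.5 and 5.6 draw the conclusions.

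### 5.1 Individual Slot Calculations

An empty slot is a missed chance for each active packet. Define the ***credit*** $Y_{u,t}$ to be $1/s_u(t)$ if $u$ is active and slot $t$ is empty, and $0$ otherwise. Let $Y_t=\sum_uY_{u,t}$. Let $I_t$ indicate that slot $t$ is light, full, and undisrupted. We compare both quantities with $\pi_t=\Pr_t(\text{slot }t\text{ is successful})$.

**Lemma 6.** *In every slot $t$:*

- *(a) $\mathrm E_t[Y_{u,t}]\le2\Pr_t(u\text{ succeeds in slot }t)$ for each $u$, and so $\mathrm E_t[Y_t]\le2\pi_t$;*
- *(b) $\mathrm E_t[Y_t^2]\le X_t^2e^{-X_t/2}$;*
- *(c) $\mathrm E_t[I_t]\le e^{2K}\pi_t$;*
- *(d) $\Pr_t(\text{control failure})\le e^{-cG_t}$.*

### 5.2 Control Failures and Heavy Slots

Define the ***penalty*** of slot $t$ by
$$Z_t=\begin{cases}e^{G_t/K}&\text{if slot $t$ is a control failure and }G_t\ge K,\\0&\text{otherwise.}\end{cases}$$
The next lemma is the main step. It says that lifetimes and penalties pay for all heavy slots, and that the penalties are small on average.

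**Lemma 7.** *For every slot $t$,*
$$H_t\le\frac{L_t}{K}+\sum_{j\le t}Z_j\qquad\text{and}\qquad\mathrm E_t[Z_t]\le\mathrm E_t[Z_t^2]\le\frac1{128}.$$

### 5.3 Bounding Resets and Empty Slots

We use the reset rule in both directions. A packet that resets has seen many empty slots, so it has collected a constant amount of credit.

**Lemma 8.** *During a lifetime that ends in a reset, a packet collects credit at least $15/16$. Hence $R_t\le\frac{16}{15}\sum_{j\le t}Y_j$.*

A packet that has not reset has seen many full slots. This bounds the total time.

**Lemma 9.** *For every slot $t$, we have $t\le32F_t+2R_t+D_t+1$.*

### 5.4 Adding Up the Charges

Combining the four lemmas gives the inequality behind both theorems.

**Lemma 10.** *There are constants $C$ and $v$, depending only on $c$, and a mean-zero martingale $M_t$ whose increments have conditional variance at most $v$, such that in every slot $t$ of the execution,*
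$$\frac{3t}{4}\le1+C(S_t+D_t)+\frac{32N_t}{K}+M_t.\tag{2}$$

To control $M_t$ we use a form of the martingale strong law. We write $O^*(\cdot)$ when the hidden factor is random, independent of $t$, and finite with probability 1.

**Fact 11.** *Let $Q_t$ be determined by the end of slot $t$, with $\mathrm{Var}_t(Q_t)$ finite. Put $\mu_t=\sum_{j\le t}\mathrm E_j[Q_j]$ and $V_t=\sum_{j\le t}\mathrm{Var}_j(Q_j)$.*

- *(a) There is a random variable $W\ge0$ with $\mathrm E[W^2]\le80$ such that $\bigl|\sum_{j\le t}Q_j-\mu_t\bigr|\le W(1+V_t)^{3/5}$ for all $t$.*
- *(b) If each $Q_t$ is a sum of indicators that are independent under $\Pr_t$, then $\mu_t/2-O^*(1)\le\sum_{j\le t}Q_j\le2\mu_t+O^*(1)$.*

In particular, the martingale in (2) satisfies
$$|M_t|\le W(1+vt)^{3/5}\quad\text{for all }t,\qquad\text{where }\mathrm E[W^2]\le80.\tag{3}$$

### 5.5 Expected Waste and Throughput for Finite Instances

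With $n$ packets, both $S_t$ and $N_t$ are at most $n$, so (2) cannot hold for long. This gives the waste bound of Theorem 1, as well as Corollary 2.

**Lemma 12.** *In the setting of Theorem 1, $\mathrm E[T]=O(n+\mathrm E[D])$ and $T=O(n+D+W^{5/2})$, with $W$ as in (3). The expected nonwaste is $\Omega(1)$, and the expected throughput is at least $n/\mathrm E[T]$.*

### 5.6 Waste for Infinite Instances

In an infinite execution, the term $32N_t/K$ may dominate (2). It cannot do so forever, since that many active packets would eventually keep the busy tone on permanently, and no further packet could activate. This gives part 1 of Theorem 3, from which Corollary 4 is immediate.

**Lemma 13.** *In an infinite execution, with probability 1:*

- *(a) $t\le2(C+1)(A_t+D_t)$ for all sufficiently large $t$;*
- *(b) the interval $[1,t]$ has nonwaste at least $1/(8C)$ for infinitely many $t$.*

## 6 Analysis of the Number of Access Attempts

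A packet of age $s$ makes at most $(c+1)g(s)$ attempts in that slot, in expectation. It remains to count how often each age occurs.

In the finite case, the credit argument shows that a given packet reaches age $s$ at most $5\Pr(T\ge s)$ times in expectation. Summing over $s$ completes Theorem 1.

**Lemma 14.** *In the setting of Theorem 1, the expected number of access attempts of each packet is $O(\mathrm E[\log^2T])=O(\mathrm E[\log^2(n+D)])$.*

In the infinite case, we first show that the average packet has a bounded number of lifetimes.

**Lemma 15.** *If infinitely many packets are injected, then with probability 1, $L_t\le10A_t$ for all sufficiently large $t$.*

We then charge attempts at small ages to lifetimes, and attempts at large ages to slots. This completes Theorem 3.

**Lemma 16.** *If infinitely many packets are injected, then with probability 1, for all sufficiently large $t$, the first $t$ slots contain $O\bigl(A_t(\log^2\eta_t+\log^2D_t)\bigr)$ access attempts.*

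## References

[1] M. A. Bender, M. Farach-Colton, S. He, B. C. Kuszmaul, and C. E. Leiserson. Adversarial contention resolution for simple channels. *SPAA*, 2005.

[2] M. A. Bender, J. T. Fineman, S. Gilbert, J. Kuszmaul, and M. Young. Fully energy-efficient randomized backoff: Slow feedback loops yield fast contention resolution. arXiv:2302.07751.

[3] M. A. Bender, J. T. Fineman, S. Gilbert, and M. Young. How to scale exponential backoff: Constant throughput, polylog access attempts, and robustness. *SODA*, 2016. arXiv:1402.5207.

[4] M. A. Bender, J. T. Fineman, S. Gilbert, and M. Young. Scaling exponential backoff: Constant throughput, polylogarithmic channel-access attempts, and robustness. *Journal of the ACM* 66(1), 2019.

[5] M. A. Bender, T. Kopelowitz, W. Kuszmaul, and S. Pettie. Contention resolution without collision detection. *STOC*, 2020. arXiv:2004.08039.

[6] M. A. Bender, T. Kopelowitz, S. Pettie, and M. Young. Contention resolution with log-logstar channel accesses. *STOC*, 2016.

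[7] Y.-J. Chang, W. Jin, and S. Pettie. Simple contention resolution via multiplicative weight updates. *SOSA*, OASIcs 69, 16:1–16:16, 2019.

[8] H. Chen, Y. Jiang, and C. Zheng. Tight trade-off in contention resolution without collision detection. arXiv:2102.09716.

[9] D. Freedman. A remark on the strong law. *Annals of Probability* 2(2):324–327, 1974.

[10] R. M. Metcalfe and D. R. Boggs. Ethernet: Distributed packet switching for local computer networks. *Communications of the ACM* 19(7):395–404, 1976.

## A Omitted Proofs

### Individual Slot Bounds

**Proof of Lemma 6.** If the data channel is disrupted, then $Y_t=I_t=0$ and (a)–(c) are trivial. Otherwise, put $p_u=1/(2s_u(t))$ for each active packet $u$, and let $q=\prod_u(1-p_u)$ be the probability that the slot is empty. Since $e^{-2x}\le1-x\le e^{-x}$ on $[0,1/2]$,
$$e^{-X_t}\le q\le e^{-X_t/2}.$$

Packet $u$ succeeds with probability $qp_u/(1-p_u)\ge qp_u=\mathrm E_t[Y_{u,t}]/2$. This proves (a) and shows that $\pi_t\ge qX_t/2$. Part (b) follows from $\mathrm E_t[Y_t^2]=qX_t^2$. For (c), we may assume that the slot is light, and a union bound gives $\mathrm E_t[I_t]\le X_t/2\le\pi_t/q\le e^{2K}\pi_t$.

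For (d), each active packet independently withholds its busy tone with probability at most $e^{-c\,g(s_u(t))}$. ∎

### Control Failures

**Proof of Lemma 7.** Charge each heavy slot $j\le t$ to the last control failure $a<j$. Such a failure exists, because lifetimes begin only directly after control failures. For the same reason, each lifetime running in slot $j$ either began in slot $a+1$ or was already running in slot $a$. One of these two groups contributes at least $K$ to $X_j$. Let $m_a$ be the number of lifetimes that began in slot $a+1$.

*Case 1: the first group contributes at least $K$.* Its members have age $j-a$ in slot $j$. So $m_a/(j-a)\ge K$, that is, $j-a\le m_a/K$.

*Case 2: the second group contributes at least $K$.* Its members satisfy $s_u(j)=s_u(a)+(j-a)$. Summing over this group and using that $g$ is nonincreasing,
$$G_a\ \ge\ \sum_ug(s_u(j))\ \ge\ \log(j-a)\sum_u\frac1{s_u(j)}\ \ge\ K\max\{1,\ln(j-a)\}.$$
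Thus $G_a\ge K$ and $j-a\le e^{G_a/K}=Z_a$.

In both cases $1\le j-a\le m_a/K+Z_a$, so at most $m_a/K+Z_a$ slots are charged to $a$. Summing over the control failures $a<t$ proves the first claim.

For the second claim, $Z_t$ is either $0$ or at least $1$, so $Z_t\le Z_t^2$. If $G_t<K$, then $Z_t=0$. Otherwise, Lemma 6(d) and $cK\ge256$ give
$$\mathrm E_t[Z_t^2]\le e^{(2-cK)G_t/K}\le e^{-254}\le\frac1{128}.\qquad∎$$

### Resets and Empty Slots

**Proof of Lemma 8.** A lifetime of length $\ell$ that ends in a reset contains at least $15\ell/16$ empty slots. Each of them gives the packet credit at least $1/\ell$. ∎

**Proof of Lemma 9.** Let $U_t$ count the slots up to $t$ in which some packet is active. We show by strong induction that $U_t\le16F_t+R_t$. This is clear for $t=0$, and the inductive step is trivial if no packet is active in slot $t$. Otherwise, choose an active packet, of age $s$ say. It suffices to show that $16F+R$ grows by at least $s$ over the last $s$ slots.

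If $s=1$, then either slot $t$ is full or the packet resets in it. If $s\ge2$, then the packet did not reset at age $s-1$. So the number $f$ of full slots in its lifetime so far satisfies $16f>s-1$, and hence $16f\ge s$. This completes the induction.

Now consider an undisrupted slot with no active packet. It is a control failure, and some live packet hears it, so the next slot has an active packet. There are therefore at most $U_t+1$ such slots up to $t$. Hence $t\le2U_t+D_t+1$, and the lemma follows. ∎

### Adding Up the Charges

**Proof of Lemma 10.** A full slot is disrupted, heavy, or counted by $I_j$. By Lemma 7 and (1),
$$F_t\le D_t+\frac{S_t+R_t+N_t}{K}+\sum_{j\le t}(Z_j+I_j).$$
Substitute this into Lemma 9. Since $K\ge32$, the resets contribute at most $3R_t$, which is at most $4\sum_{j\le t}Y_j$ by Lemma 8. Thus
$$t\le1+33D_t+S_t+\frac{32N_t}{K}+\sum_{j\le t}(32Z_j+32I_j+4Y_j).\tag{4}$$

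Let $B=32e^{2K}+8$, and define
$$Q_j=32Z_j+32I_j+4Y_j-B\cdot\mathbf 1[\text{slot $j$ is successful}],$$
with $Q_j=0$ after a finite execution ends. By Lemmas 6(a), 6(c), and 7,
$$\mathrm E_j[Q_j]\le\tfrac14+32e^{2K}\pi_j+8\pi_j-B\pi_j=\tfrac14.$$
Each of the four terms of $Q_j$ has a bounded conditional second moment: two are bounded outright, and the other two are covered by Lemmas 6(b) and 7. So $\mathrm E_j[Q_j^2]\le v$ for a constant $v$.

Let $M_t=\sum_{j\le t}(Q_j-\mathrm E_j[Q_j])$. The sum in (4) equals $BS_t+\sum_{j\le t}Q_j$, which is at most $BS_t+t/4+M_t$. This gives (2) with $C=B+1$. ∎

**Proof of Fact 11.** We give the standard argument. The number $b_j=(1+V_j)^{3/5}$ is known before the coin tosses of slot $j$. Hence $\widetilde M_t=\sum_{j\le t}(Q_j-\mathrm E_j[Q_j])/b_j$ is a martingale, and
$$\mathrm E[\widetilde M_t^2]=\mathrm E\sum_{j\le t}\frac{V_j-V_{j-1}}{(1+V_j)^{6/5}}\le\int_0^\infty\frac{dx}{(1+x)^{6/5}}=5.$$
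Put $W=2\sup_t|\widetilde M_t|$. Doob's inequality, $\mathrm E[\sup_t\widetilde M_t^2]\le4\sup_t\mathrm E[\widetilde M_t^2]$, gives $\mathrm E[W^2]\le80$. Since $b_j$ is nondecreasing, summation by parts gives
$$\Bigl|\sum_{j\le t}Q_j-\mu_t\Bigr|=\Bigl|b_t\widetilde M_t-\sum_{j<t}(b_{j+1}-b_j)\widetilde M_j\Bigr|\le Wb_t.$$
This proves (a). In (b) we have $V_t\le\mu_t$, and $W(1+\mu_t)^{3/5}\le\mu_t/2+O^*(1)$. ∎

### Finite and Infinite Instances

**Proof of Lemma 12.** Since $S_t,N_t\le n$, inequality (2) gives
$$\tfrac34t\le(C+2)(n+D)+M_t\qquad\text{for every slot }t\le T.\tag{5}$$
Apply this at $t=\min\{T,k\}$ for a fixed integer $k$. The martingale is constant after $T$, so the last term is $M_k$, which has mean zero. Taking expectations and letting $k\to\infty$ yields $\mathrm E[T]=O(n+\mathrm E[D])$.

Next, one of the two terms on the right of (5) is at least $3t/8$. If it is the first, then $t=O(n+D)$. If it is the second, then (3) gives $t=O(W^{5/2})$. Hence $T=O(n+D+W^{5/2})$.

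By Markov's inequality, $W\le13$ with probability at least $1-80/169>1/2$. On this event $T=O(n+D)$, so the nonwaste is at least $\max\{n,D\}/T=\Omega(1)$. Its expectation is therefore $\Omega(1)$. Finally, $\mathrm E[n/T]\ge n/\mathrm E[T]$ by Jensen's inequality. ∎

**Proof of Lemma 13.** By (3), with probability 1 we have $1+M_t\le t/4$ for all large $t$. For those $t$, inequality (2) gives
$$\frac t2\le C(S_t+D_t)+\frac{32N_t}{K}.\tag{6}$$
Part (a) follows because $S_t,N_t\le A_t$.

For (b), we claim that with probability 1, $N_t\le Kt/128$ infinitely often. All ages in slot $t$ are at most $t$. So if $N_t>Kt/128$, then
$$cG_t\ge cN_t\,g(t)\ge2\ln t,$$
and by Lemma 6(d), a control failure has conditional probability at most $t^{-2}$. On the event that $N_t>Kt/128$ for all large $t$, these probabilities have a finite sum. By Fact 11(b), almost surely on this event there are only finitely many control failures. Each activates finitely many packets, so $N_t$ is bounded, a contradiction. This proves the claim.

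Whenever $t$ is large and $N_t\le Kt/128$, inequality (6) gives $S_t+D_t\ge t/(4C)$. The nonwaste of $[1,t]$ is then at least $\max\{S_t,D_t\}/t\ge1/(8C)$. ∎

### Number of Access Attempts

**Proof of Lemma 14.** Fix a packet $u$, identified by its position in the order of arrival. Let $\nu_s$ be the number of its lifetimes that reach age $s$. Then $\nu_s=0$ unless $T\ge s$.

At most one of these lifetimes begins by slot $s$, since any such lifetime contains slot $s$. Among those that begin later, all but at most one end in a reset. By Lemmas 8 and 6(a), the expected number of lifetimes of $u$ that begin after slot $s$ and end in a reset is at most
$$\frac{16}{15}\sum_{j>s}\mathrm E[Y_{u,j}]\le\frac{32}{15}\Pr(u\text{ succeeds after slot }s)\le3\Pr(T\ge s).$$
Thus $\mathrm E[\nu_s]\le5\Pr(T\ge s)$. The expected number of attempts by $u$ is therefore at most
$$(c+1)\sum_{s\ge1}g(s)\,\mathrm E[\nu_s]\le5(c+1)\,\mathrm E\sum_{s\le T}g(s)=O(\mathrm E[\log^2T]).$$
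By Lemma 12, $\log^2T=O(\log^2(n+D)+\log^2W)$. The lemma follows because $\mathrm E[\log^2W]\le1+\mathrm E[W^2]\le81$. ∎

**Proof of Lemma 15.** The sequence $(X_1,\ldots,X_t)$ is a sum of $L_t$ sequences, one per lifetime, each of which is a shifted initial segment of $(1,\frac12,\frac13,\ldots)$. Using Lemma 6(b), the bound $\sqrt x\le e^{x/2}$, and the triangle inequality for the $\ell^{3/2}$ norm, we get
$$\sum_{j\le t}\mathrm{Var}_j(Y_j)\le\sum_{j\le t}X_j^{3/2}\le L_t^{3/2}\sum_{s\ge1}s^{-3/2}\le3L_t^{3/2}.$$

Apply Fact 11(a) to the credits, using Lemma 6(a), and then apply Fact 11(b) to the successes:
$$\sum_{j\le t}Y_j\le2\sum_{j\le t}\pi_j+O^*\bigl(1+L_t^{9/10}\bigr)\le4S_t+O^*\bigl(1+L_t^{9/10}\bigr).$$
By (1), Lemma 8, and $S_t\le A_t$, it follows that
$$L_t\le A_t+R_t\le9A_t+O^*\bigl(1+L_t^{9/10}\bigr).$$
At any time with $L_t>10A_t$, this forces $L_t=O^*(1)$, and so $A_t=O^*(1)$. Since $A_t\to\infty$, there are only finitely many such times. ∎

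**Proof of Lemma 16.** By Fact 11(b), the number of attempts in the first $t$ slots is at most
$$2(c+1)\sum_{j\le t}G_j+O^*(1).$$
Take $t$ large enough that the bounds of Lemmas 13(a) and 15 hold and the $O^*(1)$ term is at most $A_t$. Put $k=\eta_t+D_t$. Since $A_t,\eta_t\ge1$, we have $t=O(A_t+D_t)=O(A_tk)$.

Split $\sum_{j\le t}G_j$ by age. Each age occurs at most once per lifetime, so ages up to $k^3$ contribute at most
$$L_t\sum_{s\le k^3}g(s)=O(A_t\log^2k).$$
Each slot has at most $\eta_t\le k$ active packets, so larger ages contribute at most
$$t\,k\,g(k^3)=O\!\left(A_tk^2\cdot\frac{\log k}{k^3}\right)=O(A_t).$$
The lemma follows because $\log^2k=O(\log^2\eta_t+\log^2D_t)$. ∎
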